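\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\DD}{\mathbb{D}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
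\newcommand{\Ind}{\mathbb{I}}

\begin{document}

\title{Doubly Exponential Loss of Limiting Coverage for\\ Min-Max Credible Intervals for Multivariate Monotone Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang and Ghosal obtained credible intervals for the value of a monotone density on $[0,1]^d$ by applying a block min-max map, a block max-min map, or their average to posterior samples. Numerical values in low dimension show a limiting coverage above the credibility. We prove that, for the min-max and max-min maps, this does not extend to high dimension. The sample size tends to infinity first, and then $d$ does. At any fixed credibility, the largest limiting coverage of the equal-tailed interval, over all densities that satisfy their local smoothness assumption, is $\exp\{-(\rho+o(1))^d\}$, where $\rho=1+(\log 2)/4$. At a point where no first partial derivative vanishes, the limiting coverage is $\exp\{-(\kappa+o(1))^d\}$ for an explicit $\kappa\approx1.424$, and recalibration requires a credibility of $1-\exp\{-(\kappa+o(1))^d\}$. For such points we also show that the standardized limit law of the block min-max estimator is concentrated at $d+\log d+O(\log\log d)$. Averaging the two maps cancels both leading terms.

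\vskip 0.3cm
\noindent
{\bf Keywords:} Block estimator; Capacity; Credible intervals; Immersion posterior; Limiting coverage; Multivariate monotone density.
\end{abstract}

\section{Introduction}

A decreasing density on the line can be estimated without a tuning parameter \cite{Gre}. At a point with a negative derivative, the error of the maximum likelihood estimator converges, after scaling, to the Chernoff distribution \cite{PR}, which is symmetric and is known analytically \cite{Gro}. For functions that are monotone in each of $d$ variables, pointwise theory has been developed for the block estimators of \cite{FLN,DZ}. These take a minimum and a maximum of averages over rectangles containing the point, and for $d\ge2$ the order of the two operations matters. Han and Zhang \cite{HZ} identified the limit law as a sup-inf functional of a Gaussian process. They showed that it has sub-Gaussian tails and that the estimator is locally minimax up to a factor that may depend on $d$. Deng, Han and Zhang \cite{DHZ} built confidence intervals around the average of the two block estimators and simulated critical values for $d\le3$. We know of no earlier result on how these limit laws behave as $d$ increases.

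On the Bayesian side, Chakraborty and Ghosal \cite{CG1,CG2} isotonized samples from an unrestricted conjugate posterior in univariate problems. They expressed the limiting coverage of a credible interval through a universal distribution and found numerically that it exceeds the credibility. Wang and Ghosal carried this program over to multivariate regression \cite{WGreg} and to multivariate densities \cite{WG}, using the min-max map, the max-min map and their average. They again report over-coverage for all three maps. For example, in the bivariate case with nonzero partial derivatives, one-sided $95\%$ intervals from the first two maps have limiting coverages $96.6\%$ and $97.5\%$. They accordingly propose to reach a target coverage by lowering the credibility.

In this paper, we ask whether this over-coverage can be turned into a theorem for every dimension. For the min-max and max-min maps it cannot, and we determine how much coverage survives. Under the local smoothness assumption of \cite{WG}, the limiting coverage of an equal-tailed interval of fixed credibility is at most a constant multiple of $\exp(-c\rho^d)$, where $\rho=1+(\log2)/4$. This holds whatever the smoothness orders and the mixed derivatives are, and the base $\rho$ cannot be increased. In the principal case of nonzero first partial derivatives, the exact base is a larger constant $\kappa\approx1.424$, and recalibration must raise the credibility to within $\exp\{-(\kappa+o(1))^d\}$ of one. In that case we also obtain a two-term expansion for the location of the Han--Zhang limit law.

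The cause is the advantage of moving second. After the minimizer has fixed one corner of the block, the maximizer can choose among exponentially many weakly correlated blocks, all with nonnegative bias. The min-max value falls below the truth only if the noise is unfavorable on all of them. The cost of such an event is governed by a capacity. This principle is known from entropic repulsion \cite{BDZ} and from high minima of Gaussian fields \cite{AMS}. Here the dimension of the index set grows, and the estimates must hold simultaneously for every move of the minimizer.

All our results concern the limits obtained as $n\to\infty$ with $d$ fixed, and they are asymptotic in $d$. They do not identify the first dimension in which under-coverage occurs, and they do not conflict with the values tabulated in \cite{WGreg}. We make no claim about the coverage of the averaged map.

Section~\ref{sec:setup} describes the posterior and its weak limit. The location of the limit is given in Section~\ref{sec:location}, and coverage is treated in Section~\ref{sec:coverage}. Section~\ref{sec:proofs} contains the proofs, which use auxiliary results collected in Appendix~\ref{sec:aux}.

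\section{Setup, prior and posterior}\label{sec:setup}

{\it Notations}. Vectors in $\RR^d$ are written in bold, $\preceq$ is the coordinatewise order, and $\zero$ and $\one$ are the constant vectors. For $\bu,\bv\succeq\zero$, the block $B(\bu,\bv)=\prod_k[-u_k,v_k]$ has volume $\Delta(\bu,\bv)=\prod_k(u_k+v_k)$. We write $\bar u=d^{-1}\sum_ku_k$, $\Ind_A$ for an indicator function, and $\|h\|$ for the norm of $\LL_2(\RR^d)$. If $W$ is a white noise on $\RR^d$, then $W-h$ is the set function $A\mapsto W(A)-\int_Ah$. Processes indexed by blocks are taken in their continuous versions. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\medskip
{\it Prior and posterior}. The data $\DD_n$ are $n$ independent observations from a density $g_0$ on $[0,1]^d$ that is nonincreasing in each coordinate. The $k$th axis is cut into $J_k$ equal intervals, and the cell probabilities receive a Dirichlet prior with uniformly bounded parameters. A posterior sample $g$ is thus a random histogram. Fix $\bx_0\in(0,1)^d$ and consider the averages of $g$ over rectangles of cells containing $\bx_0$. The min-max value $g^\star(\bx_0)$ is the minimum over lower corners of the maximum over upper corners. The max-min value $g^\dagger(\bx_0)$ reverses the order. Their posterior laws are called immersion posteriors. The following is the local condition of \cite{WG}.

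\begin{assumption}\label{as}
The density $g_0$ is continuously differentiable near $\bx_0$. For each $k$, its first nonzero derivative at $\bx_0$ along the $k$th axis has a finite order $\eta_k$. For every $t>0$, as $\omega\downarrow0$, the Taylor polynomial at $\bx_0$ with multi-indices $\sum_km_k/\eta_k\le1$ approximates $g_0$ to within $o(\omega)$ on $\{\bx:|x_k-x_{0,k}|\le t\omega^{1/\eta_k}\text{ for all }k\}$.
\end{assumption}

We call $\bx_0$ \emph{regular} if all $\eta_k=1$. Assumption~\ref{as} forces $g_0(\bx_0)>0$. By Lemma~1 of \cite{HZ}, every $\eta_k$ is odd and the terms with $0<\sum_km_k/\eta_k<1$ vanish. Hence
\[
q(\bx)=\sum_{\bmm:\,\sum_km_k/\eta_k=1}\frac{\partial^{\bmm}g_0(\bx_0)}{\bmm!}\,\bx^{\bmm}
\]
is a limit of rescaled increments of $g_0$, and so it is nonincreasing on $\RR^d$.

\medskip
{\it The weak limit}. Let $W_1,W_2$ be independent white noises and put $W=(W_1+W_2)/\sqrt2$. Let $\omega_n=n^{-1/(2+\sum_k1/\eta_k)}$, and suppose that $J_k\omega_n^{1/\eta_k}\to\infty$ and $\prod_kJ_k=o(n\omega_n)$. Theorem~4.1 of \cite{WG}, with the drift as derived in its proof, states that for every $z\in\RR$,
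\begin{equation}\label{eq:WG}
\Pi\big(g^\star(\bx_0)-g_0(\bx_0)\le z\omega_n\,|\,\DD_n\big)\rightsquigarrow
\P\Big(\inf_{\bu}\sup_{\bv}\frac{\sqrt{2g_0(\bx_0)}\,W(B(\bu,\bv))+\int_{B(\bu,\bv)}q}{\Delta(\bu,\bv)}\le z\,\Big|\,W_1\Big).
\end{equation}
The same holds for $g^\dagger$ with $\sup_{\bv}\inf_{\bu}$. Here $\bu,\bv\succeq\zero$ and $\Delta(\bu,\bv)>0$. Our bounds are unchanged if all coordinates are required to be positive, as in \cite{HZ}.

Let $-q_k<0$ be the coefficient of $x_k^{\eta_k}$ in $q$, and define $K>0$ by
\[
K^{2+\sum_k1/\eta_k}=2g_0(\bx_0)\prod_k(q_k/2)^{1/\eta_k}.
\]
After the $k$th axis is rescaled by $(2K/q_k)^{1/\eta_k}$, the ratio in \eqref{eq:WG} becomes $KU(\bu,\bv)$, where
\begin{equation}\label{eq:U}
U=Y+b,\qquad Y(\bu,\bv)=\frac{W(B(\bu,\bv))}{\Delta(\bu,\bv)},\qquad b(\bu,\bv)=\frac1{\Delta(\bu,\bv)}\int_{B(\bu,\bv)}p .
\end{equation}
Here $p$ belongs to the class $\cP_d$ of nonincreasing polynomials on $\RR^d$ for which there are odd $\eta_1,\dots,\eta_d$ such that every monomial $\bx^{\bmm}$ of $p$ has $\sum_km_k/\eta_k=1$, and each $x_k^{\eta_k}$ has coefficient $-2$. Multiplying $\sum_km_k/\eta_k=1$ by $\prod_k\eta_k$ shows that $\sum_km_k$ is odd, so $p(-\bx)=-p(\bx)$. Every $p\in\cP_d$ does occur: take $\bx_0=\one/2$ and $g_0=1+\epsilon p(\cdot-\bx_0)$ with $\epsilon$ small. Regular points correspond to
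\[
p_1(\bx)=-2\sum_kx_k,\qquad b(\bu,\bv)=\sum_k(u_k-v_k).
\]

For $p\in\cP_d$, define
\[
T_p=\inf_{\bu}\sup_{\bv}U,\quad T_p^\dagger=\sup_{\bv}\inf_{\bu}U,\quad
Z_p^{(1)}=\P(T_p\le0\,|\,W_1),\quad Z_p^{(2)}=\P(T_p^\dagger\le0\,|\,W_1).
\]
By Corollary~4.2 of \cite{WG}, the equal-tailed $(1-\gamma)$-credible interval has limiting coverage
\begin{equation}\label{eq:cov}
\cC^{(l)}(p,\gamma)=\P\big(\gamma/2\le Z_p^{(l)}\le1-\gamma/2\big),
\end{equation}
with $l=1$ for the min-max map and $l=2$ for the max-min map. The same quantities arise in the regression model of \cite{WGreg} when no coordinate is flat, so our results apply there too. Our proofs start from \eqref{eq:U} and \eqref{eq:cov}, and use \eqref{eq:WG} only for interpretation.

\section{Location of the limiting immersion posterior}\label{sec:location}

In this section the point is regular, and we write $T_d$ and $T_d^\dagger$ for $T_{p_1}$ and $T_{p_1}^\dagger$. Their unconditional laws are the standardized limit laws of the block min-max and max-min estimators in isotonic regression, denoted by $\DD^+_{\one_d}$ and $\DD^-_{\one_d}$ in \cite{DHZ}. For $d=1$ they coincide and are symmetric about zero. For large $d$ they are far apart.

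\begin{theorem}\label{thm:loc}
There is an absolute constant $C$ such that, for all sufficiently large $d$,
\[
\P\big(d+\log d-C\log\log d\le T_d\le d+\log d+3\big)\ge1-e^{-d}.
\]
The same bound holds for $-T_d^\dagger$.
\end{theorem}

By Markov's inequality, the theorem passes to the conditional laws given $W_1$, which are the limiting immersion posteriors.

\begin{corollary}\label{cor:loc}
Fix $\gamma\in(0,1)$. With probability tending to one as $d\to\infty$, all conditional quantiles given $W_1$ with orders in $[\gamma/2,1-\gamma/2]$ lie within $C\log\log d$ of $d+\log d$ for $T_d$, of $-d-\log d$ for $T_d^\dagger$, and of $0$ for $(T_d+T_d^\dagger)/2$.
\end{corollary}

Thus, in units of $K\omega_n$, the limiting min-max interval has length $O(\log\log d)$ and lies at distance about $d$ from the true value. Averaging the two maps, as proposed in \cite{DHZ,WGreg}, reduces the limiting error by a factor of order at least $d/\log\log d$.

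\section{Coverage of pointwise credible intervals}\label{sec:coverage}

We begin with a bound for every density satisfying Assumption~\ref{as}. Let
\[
\rho=1+\frac{\log2}{4}\approx1.173 .
\]

\begin{theorem}\label{thm:all}
There are absolute constants $c,C,d_0$ such that the following hold for $l=1,2$.
\begin{enumerate}
\item[{\rm(i)}] For all $d\ge d_0$, $p\in\cP_d$ and $\gamma\in(0,1)$,
\[
\P(T_p\le0)\le\exp(-c\rho^d),\qquad \cC^{(l)}(p,\gamma)\le\frac2\gamma\exp(-c\rho^d).
\]
\item[{\rm(ii)}] For each $\gamma\in(0,1)$ and all sufficiently large $d$, some $p\in\cP_d$ satisfies
\[
\cC^{(l)}(p,\gamma)\ge\exp(-Cd^2\rho^d).
\]
\end{enumerate}
In particular, $\sup_{p\in\cP_d}\cC^{(l)}(p,\gamma)=\exp\{-(\rho+o(1))^d\}$ for fixed $\gamma$.
\end{theorem}

The example in (ii) is very flat at $\bx_0$. At a regular point the coverage is much smaller. To state its order, put
\begin{equation}\label{eq:beta}
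\beta(\lambda)=\frac{(2\lambda^2+2\lambda+1)e^{2\lambda}-e^{4\lambda-2}}{4\lambda},\qquad \beta_*=\min_{0<\lambda\le1}\beta(\lambda)\approx2.309 .
\end{equation}
The function $s\mapsto(1+s)^2e^{(1-s)/s}/(4s)$ decreases from $\infty$ to $1$ on $(0,1]$. Let $s\approx0.569$ be the point where it equals $\beta_*$, and define
\begin{equation}\label{eq:kappa}
\tau=\frac{1-s}{s(1+s)},\qquad \kappa=\frac{(1+s)^2}{4s}\,e^{s\tau}=\beta_*e^{-\tau}\approx1.424 .
\end{equation}

\begin{theorem}\label{thm:reg}
At a regular point, as $d\to\infty$,
\begin{enumerate}
\item[{\rm(i)}] $\P(T_d\le0)=\exp\{-(\kappa+o(1))^d\}$;
\item[{\rm(ii)}] $\cC^{(l)}(p_1,\gamma)=\exp\{-(\kappa+o(1))^d\}$ for $l=1,2$ and each fixed $\gamma\in(0,1)$;
\item[{\rm(iii)}] $\{-\log Z^{(1)}_{p_1}\}^{1/d}$ and $\{-\log(1-Z^{(2)}_{p_1})\}^{1/d}$ converge to $\kappa$ in probability.
\end{enumerate}
\end{theorem}

The two expressions for $\kappa$ in \eqref{eq:kappa} are two costs. For $T_d\le0$ to occur, the noise must be suppressed on small blocks, and it must offset the bias on blocks where the bias is positive. The first cost falls as the minimizing corner moves away from the origin, and the second rises. They balance at $\bu=e^{-\tau}\one$.

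Part (iii) and \eqref{eq:cov} immediately give the credibility needed for recalibration.

\begin{corollary}\label{cor:recal}
Let $\gamma_d=\exp(-\varrho^d)$ for a fixed $\varrho\ge1$. For $l=1,2$, the limiting coverage $\cC^{(l)}(p_1,\gamma_d)$ tends to $0$ if $\varrho<\kappa$, and to $1$ if $\varrho>\kappa$.
\end{corollary}

Recalibration is also costly in length. An equal-tailed interval that covers the true value contains the posterior median as well. By Corollary~\ref{cor:loc}, outside an event of vanishing probability, its limiting length is then at least $d$ in units of $K\omega_n$.

\section{Proofs}\label{sec:proofs}

Throughout, $d$ is sufficiently large, and the threshold never depends on $p$. We first record some elementary facts.

The bias is $b(\bu,\bv)=\E\,p\big((\zeta_kv_k-(1-\zeta_k)u_k)_{k\le d}\big)$ with independent uniform $\zeta_k$ on $[0,1]$. It is therefore nondecreasing in $\bu$ and nonincreasing in $\bv$. Since $p$ is odd,
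\begin{equation}\label{eq:bias}
b(\bu,\bv)\ge b(\bu,\bu)=0\qquad\text{if }\bv\preceq\bu .
\end{equation}
Replacing each $W_i(A)$ by $-W_i(-A)$ turns $U(\bu,\bv)$ into $-U(\bv,\bu)$. Hence $-T_p^\dagger$ has the law of $T_p$, and $1-Z_p^{(2)}$ has the law of $\P(T_p<0\,|\,W_1)$. We treat both maps at once by letting
\begin{equation}\label{eq:Z}
Z=\P(W\in A\,|\,W_1),\qquad\text{where $A$ is either $\{T_p\le0\}$ or $\{T_p<0\}$}.
\end{equation}

Let $\xi=Y\sqrt\Delta$, which is standard normal on each block. When $\bu$ is fixed and has positive coordinates, we parametrize $\bv$ by $\by\succeq\one$ or by $\bt\succeq\zero$, where
\[
u_k+v_k=u_ky_k=u_ke^{t_k}.
\]
With $R_1(t,t')=e^{-|t-t'|/2}$ and $R_2(y,y')=1/\max(y,y')$, we then have
\begin{equation}\label{eq:kernels}
\E\,\xi(\bu,\bv)\xi(\bu,\bv')=\prod_kR_1(t_k,t_k'),\qquad
\E\,Y(\bu,\bv)Y(\bu,\bv')=\frac{\prod_kR_2(y_k,y_k')}{\prod_ku_k}.
\end{equation}
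The \emph{energy} of a measure $\mu$ is $\cE_i(\mu)=\iint\prod_kR_i(x_k,x_k')\,\d\mu(\bx)\,\d\mu(\bx')$, for $i=1,2$.

The first lemma restricts the minimizer to a finite set, uniformly over $\cP_d$.

\begin{lemma}\label{lem:grid}
Let $L\ge d^3$ be an integer and put $U_L=(\xi-L^{-1})\Delta^{-1/2}+b$. There is a set $G\subset(0,\infty)^d$ of at most $L^{7d}$ points with the following property. For every $p\in\cP_d$ and all nonrandom sets $V(\bu)\subset[0,\infty)^d$, $\bu\in G$, of at most $e^L$ points each, with probability at least $1-e^{-L}$,
\[
T_p\ge\min\Big\{2d,\ \min_{\bu\in G}\max_{\bv\in V(\bu)}U_L(\bu,\bv)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\{\exp(j/L^4):j\in\ZZ,\ -3L^2\le j/L^4\le L\}$, $G=\Gamma^d$ and $G_0=(\Gamma\cup\{0\})^d$. Then $G_0$ has at most $(5L^6)^d\le L^{7d}\le e^L$ points. For $\bu\in G_0\setminus G$, define
\[
V(\bu)=\{e^{-i}\one:i\in\ZZ,\ L^2<i\le2L^2\}.
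\]
Put $r=6^{-d}$. Each of the three steps below discards an event of probability at most $e^{-2L}$.

{\it Large corners}. By Lemma~\ref{lem:max}, $\sup_{\bu}|Y(\bu,r\one)|\le Lr^{-d/2}$ except with probability $2^de^{-L^2/2}$. If some $u_k>e^L$, Lemma~\ref{lem:poly} then gives
\[
U(\bu,r\one)\ge e^L/2-7-6^{d^2/2}L\ge2d .
\]

{\it Rounding}. For $\bu\in[0,e^L]^d$, round each coordinate down to obtain $\bu'\in G_0$. Then $\bu'\preceq\bu\preceq\bu''$, where $u_k''=\exp(L^{-4})u_k'$ if $u_k'>0$, and $u_k''=\exp(-3L^2)$ otherwise. For $\bv\in V(\bu')$, each ratio $(u_k''+v_k)/(u_k'+v_k)$ is at most $\exp(L^{-4})$. Thus
\[
\Delta(\bu',\bv)^{-1}-\Delta(\bu'',\bv)^{-1}\le dL^{-4}\Delta(\bu',\bv)^{-1}.
\]
By Lemma~\ref{lem:max}, the oscillation of $Y(\cdot,\bv)$ between $\bu'$ and $\bu''$ exceeds $L^{-1}\Delta(\bu',\bv)^{-1/2}$ with probability at most $2^d\exp\{-L^2/(8d)\}$. We take a union over the at most $e^{2L}$ pairs $(\bu',\bv)$. Since $b$ is nondecreasing in $\bu$, we obtain
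\[
U(\bu,\bv)\ge U_L(\bu',\bv)\qquad\text{for all }\bu\in[0,e^L]^d\text{ and }\bv\in V(\bu').
\]

{\it Small corners}. Let $\bu'\in G_0\setminus G$. The blocks $B(\bu',e^{-i}\one)$ are nested, and one of their sides has length exactly $e^{-i}$. The corresponding variables $\xi$ therefore have correlations at most $e^{-|i-j|/2}$, and their average has variance at most $5/L^2$. By Lemma~\ref{lem:pers}, one of them exceeds $2$, except with probability $\exp(-cL^2)$. We take a union over $\bu'$. These blocks have volume at most $e^{-L^2}(2e^L)^d\le e^{-L^2/2}$, and $b\ge-2$ on them by Lemma~\ref{lem:poly}. Hence $\max_{\bv\in V(\bu')}U_L(\bu',\bv)\ge e^{L^2/4}-2\ge2d$.

The three steps together prove the lemma.
\end{proof}

The second lemma turns a shift of the noise into a lower bound on coverage. We write $T_p(W-h)$ for $T_p$ computed from $W-h$.

\begin{lemma}\label{lem:shift}
Let $p\in\cP_d$ and $h\in\LL_2(\RR^d)$ depend on $d$. Suppose that $\|h\|\to\infty$, $\P(T_p\le0)\to0$ and $\P(T_p(W-h)<0)\to1$. Let $Z$ be as in \eqref{eq:Z}. Then $\P(Z\ge e^{-3\|h\|^2})\to1$. Moreover, for fixed $\gamma\in(0,1)$ and all large $d$,
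\[
\P(\gamma/2\le Z\le1-\gamma/2)\ge e^{-3\|h\|^2}.
\]
\end{lemma}

\begin{proof}
For a measurable set $F$ and $f\in\LL_2(\RR^d)$, the Cameron--Martin formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CM}
\P(W\in F)\ge e^{-\|f\|^2}\,\P(W-f\in F)^2 .
\end{equation}
Write $Z=z(W_1)$, where $z(w)=\P((w+W_2)/\sqrt2\in A)$. The hypotheses imply that $z(W_1)\to0$ and $z(W_1-\sqrt2h)\to1$ in probability. Applying \eqref{eq:CM} to $W_2$ yields $Z\ge e^{-2\|h\|^2}z(W_1-\sqrt2h)^2$, which proves the first assertion.

Let $H=\sqrt2\|h\|$ and $\phi(x)=z(W_1-xh/\|h\|)$. The laws of $W_2$ and $W_2-f$ are within $\|f\|$ in total variation, so $\phi$ is $1$-Lipschitz. With probability at least $1/2$, we have $\phi(0)<1/2<\phi(H)$. In that case $\phi\in[\gamma/2,1-\gamma/2]$ on a subinterval of $[-1,H+1]$ of length $1-\gamma$. By Fubini's theorem, some nonrandom $x\in[-1,H+1]$ satisfies
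\[
\P\big(\gamma/2\le\phi(x)\le1-\gamma/2\big)\ge\frac{1-\gamma}{2(H+2)}.
\]
By \eqref{eq:CM} applied to $W_1$, the probability in question is at least $e^{-(H+1)^2}(1-\gamma)^2/(2H+4)^2$. This exceeds $e^{-3\|h\|^2}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
For the upper bound, take $\bu=d^{1/d}\one$, so that $\Delta(\bu,\zero)=d$. By Lemma~\ref{lem:max}, $\sup_{\bv}Y(\bu,\bv)\le2$ except with probability $2^de^{-2d}$. Also $b(\bu,\bv)\le d\cdot d^{1/d}\le d+\log d+1$.

For the lower bound, use Lemma~\ref{lem:grid} with $L=d^3$, and fix $\bu\in G$. Let $N=\lceil(\log d)^2\rceil$ and $m=\lceil\log_2N\rceil$. At least half of the coordinates satisfy $u_k\le2\bar u$. Among these, choose disjoint sets $S_1,\dots,S_N$ of size $m$. At least $d/2$ coordinates lie outside $\bigcup_iS_i$. By the Varshamov--Gilbert bound \cite{Mas}, there is a family $\mathcal D$ of at least $e^{d/16}$ subsets of those coordinates whose pairwise symmetric differences have size at least $d/8$. For $i\le N$ and $D\in\mathcal D$, define $\bv_{i,D}$ by
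\[
t_k=\log2\ \text{ on }S_i,\qquad t_k=1/d\ \text{ on }D,\qquad t_k=0\ \text{ elsewhere}.
\]
Let $V(\bu)$ consist of these points, and put $M_i=\max_{D}\xi(\bu,\bv_{i,D})$.

For fixed $i$ and distinct sets $D$, the correlations in \eqref{eq:kernels} are at most $e^{-1/16}$. Sudakov's minoration \cite{LT} gives $\E M_i\ge2c_1\sqrt d$ for an absolute $c_1>0$. For distinct $i$, the correlations are at most $2^{-m}\le1/N$. Hence $N^{-1}\sum_iM_i$ is a maximum of centered Gaussian variables with variances at most $2/N$. By Gaussian concentration,
\[
\P\big(\max_iM_i\le c_1\sqrt d\big)\le\exp(-c_1^2dN/4).
\]
The set $G$ has at most $\exp(21d\log d)$ points. So, except with probability $e^{-2d}$, every $\bu\in G$ has some $\bv\in V(\bu)$ with $\xi(\bu,\bv)>c_1\sqrt d$.

For such a pair, write $\prod_ku_k=de^{-x}$ with $x\in\RR$. Then
\[
\Delta(\bu,\bv)\le e2^m\prod_ku_k\le6Nde^{-x},\qquad \sum_kv_k\le(2m+2)\bar u .
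\]
The arithmetic-geometric mean inequality gives $\bar u\ge(de^{-x})^{1/d}\ge1+(\log d-x)/d$. Therefore
\begin{align*}
U_L(\bu,\bv)&\ge cN^{-1/2}e^{x/2}+\Big(1-\frac{2m+2}d\Big)(d+\log d-x)\\
&\ge d+\log d-2m-3+cN^{-1/2}e^{x/2}-\max(x,0)\\
&\ge d+\log d-2m-\log N-C .
\end{align*}
Both $m$ and $\log N$ are $O(\log\log d)$. The exceptional probabilities add up to $2^de^{-2d}+e^{-2d}+e^{-d^3}\le e^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) Use Lemma~\ref{lem:grid} with $L=2^d$. For $\bu\in G$, let $V(\bu)$ correspond to the atoms $\bt\in[0,\log2]^d$ of the measure $\mu_0$ in Lemma~\ref{lem:disc}. Every $\bv\in V(\bu)$ satisfies $\bv\preceq\bu$. By \eqref{eq:bias}, $\xi(\bu,\bv)>2$ then implies $U_L(\bu,\bv)>0$. Since $\cE_1(\mu_0)\le2\rho^{-d}$, Lemma~\ref{lem:pers} gives
\[
\P(T_p\le0)\le\exp(-2^d)+2^{7d^2}\exp(-c\rho^d).
\]
This is the first bound, after $c$ is reduced. The second follows from $\P(Z\ge\gamma/2)\le2\E Z/\gamma$.

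(ii) Take $\eta=3^d$, $p(\bx)=-2\sum_kx_k^\eta$ and $\bu=\one$. Then
\[
b(\one,\bv)=\frac2{\eta+1}\sum_k\frac{1-v_k^{\eta+1}}{1+v_k}\le2d\,3^{-d}.
\]
Each summand decreases in $v_k$. So, if some $v_k>1+1/d$,
\[
b(\one,\bv)\le1-\frac{2\{(1+1/d)^{\eta+1}-1\}}{3(\eta+1)}\le-2d .
\]
Let $\ell=\log(2+1/d)$, take $\nu_{0,\ell}$ from Lemma~\ref{lem:eq}, and put
\[
h=4d\int\Delta(\one,\bv)^{-1/2}\,\Ind_{B(\one,\bv)}\,\d\nu_{0,\ell}^{\otimes d}(\bt)\ \ge0 .
\]
By \eqref{eq:kernels} and Lemma~\ref{lem:eq}(i), $\|h\|^2=16d^2(1+\ell/4)^d\le Cd^2\rho^d$. For the same reason, subtracting $h$ from $W$ lowers $\xi(\one,\bv)$ by exactly $4d$ whenever $\bv\preceq(1+1/d)\one$.

Suppose that the event of Lemma~\ref{lem:env} occurs. If $\bv\preceq(1+1/d)\one$, then $\xi\le3d$ and $\Delta\le3^d$, so the shifted value of $U$ is at most $-d\,3^{-d/2}+2d\,3^{-d}<0$. For any other $\bv$, we have $Y=\xi\exp(-\sum_kt_k/2)\le\sqrt{12d}\le d$, so the shifted value is at most $-d$. Thus $\P(T_p(W-h)<0)\to1$. Part (i) and Lemma~\ref{lem:shift} complete the proof.
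\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Put $a=e^{-\tau}$, so that $a\beta_*=\kappa$. We first show that
\begin{equation}\label{eq:upper}
\P(T_d\le0)\le\exp\big(-\kappa^de^{-C\sqrt d}\big).
\end{equation}
Use Lemma~\ref{lem:grid} with $L=\lceil e^{d^2}\rceil$, so that $G$ has at most $e^{8d^3}$ points. Since $\kappa>1$, it suffices to choose $V(\bu)$ for each $\bu\in G$ so that $\P(\max_{\bv\in V(\bu)}U_L(\bu,\bv)\le0)$ obeys a bound of the form \eqref{eq:upper}. There are three cases.

{\it Case 1: $\bar u>\kappa+1$}. Take $V(\bu)=\{\kappa\one\}$. Then $U_L(\bu,\kappa\one)$ is Gaussian with mean at least $d-1$ and variance at most $\kappa^{-d}$, which gives the bound.

{\it Case 2: $\bar u\le\kappa+1$ and $\prod_ku_k\le a^d$}. Let $V(\bu)$ correspond to the atoms $\bt$ of $\mu_1$ in Lemma~\ref{lem:disc}. At these points,
\[
\Delta(\bu,\bv)\le a^de^{\tau d-\sqrt d}=e^{-\sqrt d},\qquad
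b(\bu,\bv)\ge-\sum_ku_ke^{t_k}\ge-(\kappa+1)d\exp(d^{1/4}).
\]
Hence $\xi(\bu,\bv)>2$ implies $U_L(\bu,\bv)>0$. The bound follows from Lemma~\ref{lem:pers}, because $\cE_1(\mu_1)\le\kappa^{-d}e^{C\sqrt d}$.

{\it Case 3: $\bar u\le\kappa+1$ and $\prod_ku_k>a^d$}. Here $\bar u>a$. Let $V(\bu)$ correspond to the atoms $\by$ of $\mu_2$ in Lemma~\ref{lem:disc}. All one-dimensional marginals of $\mu_2$ are equal, so
\[
\int b\,\d\mu_2=\int\sum_ku_k(2-y_k)\,\d\mu_2=\bar u\int\sum_k(2-y_k)\,\d\mu_2\ge a\sqrt d .
\]
The Gaussian variable $\int U_L\,\d\mu_2$ therefore has mean at least $a\sqrt d-L^{-1}a^{-d/2}\ge1$. By \eqref{eq:kernels}, its variance is at most $a^{-d}\cE_2(\mu_2)\le\kappa^{-d}e^{C\sqrt d}$. It does not exceed $\max_{\bv\in V(\bu)}U_L(\bu,\bv)$, so the bound holds again. This proves \eqref{eq:upper}.

We next construct a shift of matching size. Take $\bu=a\one$. With $\nu_1,\nu_2$ and $\lambda$ from Lemma~\ref{lem:eq}, define the nonnegative functions
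\[
h_1=\int\frac{\Ind_{B(\bu,\bv)}}{\sqrt{\Delta(\bu,\bv)}}\,\d\nu_1^{\otimes d}(\bt),\qquad
h_2=a^d\int\frac{\Ind_{B(\bu,\bv)}}{\Delta(\bu,\bv)}\,\d\nu_2^{\otimes d}(\by),\qquad h=d^4(h_1+h_2).
\]
By \eqref{eq:kernels} and Lemma~\ref{lem:eq}, $\|h_1\|^2=\kappa^d$ and $\|h_2\|^2=a^d\beta_*^d=\kappa^d$. Hence $\kappa^d\le\|h\|^2\le4d^8\kappa^d$. Consider any block $B=B(\bu,\bv)$, with volume $\Delta=\exp\{\sum_k(t_k-\tau)\}$, and put $x=\sum_k(y_k-2)$. The same lemma gives
\[
\Delta^{-1/2}\int_Bh_1=\Delta^{-s/2},\qquad \Delta^{-1}\int_Bh_2\ge e^{-\lambda x},
\]
while $b(\bu,\bv)=-ax$.

On the event of Lemma~\ref{lem:env}, $\xi^2\le6d(2+\tau d+\log\Delta)$ for every $\bv$. If $\Delta\ge d^4$, this gives $Y\le1$. If $\Delta\le d^4$, it gives $\xi\le Cd\le d^4\Delta^{-s/2}$. In both cases $Y-d^4\Delta^{-1}\int_Bh_1\le1$. Consequently, on that event,
\[
T_d(W-h)\le\sup_{x\in\RR}\big(1-ax-d^4e^{-\lambda x}\big)=1-\frac a\lambda\Big(1+\log\frac{\lambda d^4}{a}\Big)<0 .
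\]

Lemma~\ref{lem:shift} now shows that the coverage is at least $\exp(-12d^8\kappa^d)$, and that $Z$ is at least this large with probability tending to one. Since $\E Z\le\P(T_d\le0)$, we have the lower bounds on the probabilities in all three parts. The upper bounds follow from \eqref{eq:upper} and Markov's inequality, in the forms $\P(Z\ge\gamma/2)\le2\E Z/\gamma$ and $\P(Z>\sqrt{\E Z})\le\sqrt{\E Z}$.
\end{proof}

\appendix
\section{Auxiliary results}\label{sec:aux}

The first lemma is the classical maximal inequality for the Brownian sheet (cf.\ \cite{OP}), written after time inversion.

\begin{lemma}\label{lem:max}
Fix $\bv$ and $\bu'\preceq\bu''$ with $\Delta(\bu',\bv)>0$, and let $\sigma^2=\Delta(\bu',\bv)^{-1}-\Delta(\bu'',\bv)^{-1}$. For $z>0$,
\[
\P\Big(\sup_{\bu'\preceq\bu\preceq\bu''}|Y(\bu,\bv)-Y(\bu'',\bv)|>z\Big)\le2^de^{-z^2/(2\sigma^2)}.
\]
We may take $\bu''=(\infty,\dots,\infty)$, in which case $Y(\bu'',\bv)$ and $\Delta(\bu'',\bv)^{-1}$ are read as zero. The roles of $\bu$ and $\bv$ may be interchanged.
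\end{lemma}

\begin{proof}
Comparing covariances shows that $Y(\cdot,\bv)$ is a Brownian sheet evaluated at $\bx=(1/(u_k+v_k))_{k\le d}$. Let $\bx''\preceq\bx'$ correspond to $\bu''$ and $\bu'$. The difference in the lemma is the white noise mass of $[\zero,\bx]\setminus[\zero,\bx'']$. As a function of any one coordinate, with values in the continuous functions of the others, it has independent symmetric increments. Applying L\'evy's inequality \cite{LT} to each coordinate in turn bounds the probability by $2^d\,\P(|\mathrm N(0,\sigma^2)|>z)$.
\end{proof}

\begin{lemma}\label{lem:env}
Fix $\bu\in(0,\infty)^d$. With probability at least $1-2^{-d}$, we have $\xi(\bu,\bv)^2\le6d(2+\sum_kt_k)$ for all $\bv\succeq\zero$.
\end{lemma}

\begin{proof}
For $\bj\in\ZZ_{\ge0}^d$, let $\bv_{\bj}$ correspond to $\bt=\bj/d$, and put $z_{\bj}^2=4d+2\sum_kj_k$. By Lemma~\ref{lem:max}, we have $\sup_{\bv\succeq\bv_{\bj}}|Y(\bu,\bv)|\le z_{\bj}\Delta(\bu,\bv_{\bj})^{-1/2}$ for all $\bj$, except with probability
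\[
\sum_{\bj}2^de^{-z_{\bj}^2/2}=\Big(\frac{2e^{-2}}{1-e^{-1}}\Big)^d\le2^{-d}.
\]
Given $\bv$, take $j_k=\lfloor dt_k\rfloor$. Then $\Delta(\bu,\bv)\le e\Delta(\bu,\bv_{\bj})$, so $\xi^2\le ez_{\bj}^2\le2ed(2+\sum_kt_k)$.
\end{proof}

\begin{lemma}\label{lem:pers}
Let $\xi_1,\dots,\xi_N$ be jointly Gaussian standard normal variables with nonnegative correlations. Let $w_i\ge0$ sum to one, and put $\sigma^2=\mathrm{Var}(\sum_iw_i\xi_i)$. Then $\P(\max_i\xi_i\le2)\le\exp(-c/\sigma^2)$.
\end{lemma}

\begin{proof}
Write $\xi_i=\langle e_i,X\rangle$ with $X$ a standard Gaussian vector, and let $f(X)=\sum_iw_i(\xi_i-2)_+$. Its mean is an absolute constant $c_0>0$. Since $\langle e_i,e_j\rangle\ge0$, every vector $\sum_i\pm w_ie_i$ has norm at most $\sigma$, so $f$ is $\sigma$-Lipschitz. Gaussian concentration \cite{LT} gives $\P(f(X)=0)\le\exp\{-c_0^2/(2\sigma^2)\}$.
\end{proof}

\begin{lemma}\label{lem:poly}
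Let $p\in\cP_d$ and $r=6^{-d}$. Then $b(\bu,\bv)\ge-2$ whenever $\bv\preceq r\one$, and $b(\bu,r\one)\ge\max_ku_k/2-7$.
\end{lemma}

\begin{proof}
We use two extremal properties of Chebyshev polynomials. A polynomial of degree at most $n$ that is bounded by $M$ on $[-x,0]$ is bounded by $6^nM$ at $x$. A monic polynomial of degree $n$ has maximum modulus at least $2(x/4)^n$ on an interval of length $x$.

Relabel the axes so that $\eta_1\ge\dots\ge\eta_d$. We show by induction that $|p|\le2$ on $[-6^{-k},6^{-k}]^k\times\{0\}^{d-k}$. This is clear for $k=1$. Assume it for $k-1$, and put $x=6^{1-k}$. Let $\phi(t)=p(x,\dots,x,t,0,\dots,0)$, with $t$ in position $k$. For $t\in[-x,0]$, monotonicity gives
\[
-2\le\phi(0)\le\phi(t)\le p(0,\dots,0,t,0,\dots,0)\le2 .
\]
Hence $|\phi(x)|\le2\cdot6^{\eta_k}$. As $p$ is odd and monotone, the same bound holds for $|p|$ on $[-x,x]^k\times\{0\}^{d-k}$. Now use the identity $p((\omega^{1/\eta_j}x_j)_{j\le d})=\omega p(\bx)$ with $\omega=6^{-\eta_k}$. Since $\omega^{1/\eta_j}\ge1/6$ for $j\le k$, this completes the induction. In particular $p(\bx)\ge p(r\one)\ge-2$ for $\bx\preceq r\one$, which proves the first claim.

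Next let $\chi(t)=p(r,\dots,r,-t,r,\dots,r)$, with $-t$ in position $k$. This is a nondecreasing polynomial of degree $\eta_k$ with leading coefficient $2$, and $|\chi(0)|\le2$. For $t\ge4$, its maximum modulus on $[0,t]$ is at least $4(t/4)^{\eta_k}\ge t$, which forces $\chi(t)\ge t$. Thus $\chi(t)\ge t-6$ for all $t\ge-r$. It follows that $p(\bx)\ge-x_k-6$ for $\bx\preceq r\one$. Averaging over $B(\bu,r\one)$ proves the second claim.
\end{proof}

The function $\beta$ in \eqref{eq:beta} tends to infinity at $0$ and has $\beta'(1)>0$. It therefore attains its minimum at a point $\lambda\in(0,1)$ with $\beta'(\lambda)=0$; numerically, $\lambda\approx0.263$. Put
\[
\psi_1(t)=e^{-s(t-\tau)/2},\qquad\psi_2(y)=e^{-\lambda(y-2)}.
\]

\begin{lemma}\label{lem:eq}
For $\ell>0$, define the finite positive measures
\begin{align*}
\nu_{0,\ell}&=\tfrac12\delta_0+\tfrac12\delta_\ell+\tfrac14\Ind_{(0,\ell)}(t)\,\d t,\\
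\nu_1&=\psi_1(t)\big\{\tfrac12(1+s)\delta_0+\tfrac14(1-s^2)\Ind_{(0,\infty)}(t)\,\d t\big\},\\
\nu_2&=\psi_2(y)\big\{\lambda\delta_1+\lambda y(2-\lambda y)\Ind_{(1,1/\lambda)}(y)\,\d y\big\}.
\end{align*}
\begin{enumerate}
\item[{\rm(i)}] $\int R_1(t,\cdot)\,\d\nu_{0,\ell}=1$ for $t\in[0,\ell]$, and $\nu_{0,\ell}$ has mass $1+\ell/4$.
\item[{\rm(ii)}] $\int R_1(t,\cdot)\,\d\nu_1=\psi_1(t)$ for $t\ge0$. The measure $\psi_1\nu_1/\kappa$ is a probability measure with mean $\tau$.
\item[{\rm(iii)}] $\int R_2(y,\cdot)\,\d\nu_2\ge\psi_2(y)$ for $y\ge1$, with equality on $[1,1/\lambda]$. The measure $\psi_2\nu_2/\beta_*$ is a probability measure with mean $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\int_0^\ell e^{-|t-x|/2}\,\d x=4-2e^{-t/2}-2e^{-(\ell-t)/2}$.

For (ii), use
\[
\int_0^\infty e^{-|t-x|/2}e^{-sx/2}\,\d x=\frac{4e^{-st/2}}{1-s^2}-\frac{2e^{-t/2}}{1-s}.
\]
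The mass of $\psi_1\nu_1$ is $e^{s\tau}\{(1+s)/2+(1-s^2)/(4s)\}=\kappa$. After normalization, it is a mixture of $\delta_0$ and an exponential law of rate $s$, the latter with weight $(1-s)/(1+s)$. Its mean is therefore $\tau$.

For (iii), let
\[
F(y)=y\int R_2(y,x)\,\d\nu_2(x)=\int\min(y,x)\,x^{-1}\,\d\nu_2(x).
\]
On $(1,1/\lambda)$, both $F(y)$ and $y\psi_2(y)$ have second derivative $-\lambda(2-\lambda y)\psi_2(y)$. Both have derivative zero at $1/\lambda$, and $F(1)=\lambda\psi_2(1)+(1-\lambda)\psi_2(1)=\psi_2(1)$. So they agree on $[1,1/\lambda]$. Beyond $1/\lambda$, $F$ is constant while $y\psi_2(y)$ decreases. Direct integration gives $\int\psi_2\,\d\nu_2=\beta(\lambda)$ and
\[
\int(2-y)\psi_2\,\d\nu_2=e^{2\lambda}\Big(\frac\lambda2+\frac34+\frac1{4\lambda}-\frac1{8\lambda^2}\Big)-e^{4\lambda-2}\Big(\frac1{2\lambda}-\frac1{8\lambda^2}\Big)=\frac{\beta'(\lambda)}2=0 .
\]
The Cauchy--Schwarz inequality for the kernel $R_2$ also gives $\beta_*\ge\psi_2(1)^2>1$, as was needed to define $s$.
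\end{proof}

\begin{lemma}\label{lem:disc}
For large $d$, there are probability measures $\mu_0,\mu_1,\mu_2$ with the following properties. Each has at most $e^{Cd}$ atoms, is supported on its atoms, and has equal one-dimensional marginals.
\begin{enumerate}
\item[{\rm(i)}] The atoms of $\mu_0$ lie in $[0,\log2]^d$, and $\cE_1(\mu_0)\le2\rho^{-d}$.
\item[{\rm(ii)}] The atoms of $\mu_1$ lie in $\{\bt\in[0,d^{1/4}]^d:\sum_k(t_k-\tau)\le-\sqrt d\}$, and $\cE_1(\mu_1)\le\kappa^{-d}e^{C\sqrt d}$.
\item[{\rm(iii)}] The atoms of $\mu_2$ lie in $\{\by\succeq\one:\sum_k(y_k-2)\le-\sqrt d\}$, and $\cE_2(\mu_2)\le\beta_*^{-d}e^{C\sqrt d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first ignore the requirement of finite support. For (i), the measure $(\nu_{0,\log2}/\rho)^{\otimes d}$ has energy $\rho^{-d}$.

For (ii), condition $(\psi_1\nu_1/\kappa)^{\otimes d}$ on the event
\[
-2\sqrt d\le\sum_k(t_k-\tau)\le-\sqrt d,\qquad\max_kt_k\le d^{1/4}.
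\]
By the central limit theorem and the exponential tail of $\psi_1\nu_1$, this event has probability bounded away from zero. The conditional law thus has density at most $C\kappa^{-d}e^{s\sqrt d}$ with respect to $\nu_1^{\otimes d}$. The kernel is nonnegative and $\cE_1(\nu_1^{\otimes d})=\kappa^d$, so its energy is at most $\kappa^{-d}e^{C\sqrt d}$.

For (iii), condition $(\psi_2\nu_2/\beta_*)^{\otimes d}$ on $-2\sqrt d\le\sum_k(y_k-2)\le-\sqrt d$. The conditional density with respect to $\nu_2^{\otimes d}$ is at most $C\beta_*^{-d}e^{2\lambda\sqrt d}$, and $\cE_2(\nu_2^{\otimes d})=\beta_*^d$. The energy bound follows in the same way.

Finally, let $\mu$ be one of these three measures, and draw $N$ independent points from it, where $N$ is $\lceil\rho^d\rceil$, $\lceil\kappa^d\rceil$ or $\lceil\beta_*^d\rceil$ respectively. Both kernels are at most one, so the expected energy of the empirical measure is at most the energy of $\mu$ plus $1/N$. Fix a realization that meets this bound, and average it over the $d$ cyclic shifts of the coordinates. The marginals become equal. The energy does not increase, because it is convex and invariant under these shifts.
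\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} R.~J. Adler, E.~Moldavskaya and G.~Samorodnitsky. On the existence of paths between points in high level excursion sets of Gaussian random fields. {\it Ann. Probab.} 42, 2014.

\bibitem{BDZ} E.~Bolthausen, J.-D. Deuschel and O.~Zeitouni. Entropic repulsion of the lattice free field. {\it Comm. Math. Phys.} 170, 1995.

\bibitem{CG1} M.~Chakraborty and S.~Ghosal. Coverage of credible intervals in nonparametric monotone regression. {\it Ann. Statist.} 49, 2021.

\bibitem{CG2} M.~Chakraborty and S.~Ghosal. Rates and coverage for monotone densities using projection-posterior. {\it Bernoulli} 28, 2022.

\bibitem{DHZ} H.~Deng, Q.~Han and C.-H. Zhang. Confidence intervals for multiple isotonic regression and other monotone models. {\it Ann. Statist.} 49, 2021. arXiv:2001.07064.

\bibitem{DZ} H.~Deng and C.-H. Zhang. Isotonic regression in multi-dimensional spaces and graphs. {\it Ann. Statist.} 48, 2020. arXiv:1812.08944.

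\bibitem{FLN} K.~Fokianos, A.~Leucht and M.~H. Neumann. On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. {\it IEEE Trans. Inform. Theory} 66, 2020. arXiv:1710.04813.

\bibitem{Gre} U.~Grenander. On the theory of mortality measurement, Part II. {\it Skand. Aktuarietidskr.} 39, 1956.

\bibitem{Gro} P.~Groeneboom. Brownian motion with a parabolic drift and Airy functions. {\it Probab. Theory Related Fields} 81, 1989.

\bibitem{HZ} Q.~Han and C.-H. Zhang. Limit distribution theory for block estimators in multiple isotonic regression. {\it Ann. Statist.} 48, 2020. arXiv:1905.12825.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\it Probability in Banach Spaces}. Springer, 1991.

\bibitem{Mas} P.~Massart. {\it Concentration Inequalities and Model Selection}. Springer, 2007.

\bibitem{OP} S.~Orey and W.~E. Pruitt. Sample functions of the $N$-parameter Wiener process. {\it Ann. Probab.} 1, 1973.

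\bibitem{PR} B.~L.~S. Prakasa Rao. Estimation of a unimodal density. {\it Sankhy\=a Ser. A} 31, 1969.

\bibitem{WG} K.~Wang and S.~Ghosal. Bayesian inference for multivariate monotone densities. arXiv:2306.05202, 2023.

\bibitem{WGreg} K.~Wang and S.~Ghosal. Coverage of credible intervals in Bayesian multivariate isotonic regression. {\it Ann. Statist.} 51, 2023. arXiv:2211.12566.

\end{thebibliography}

\end{document}
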